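# THE CONVERGENT STEP SIZES OF LINEAR SPLIT FEASIBILITY PROBLEMS WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized algorithm of Yu, Lin and Chuang finds a point $x\in C_1\cap C_2$ with $Ax\in Q$, provided that one exists. We ask for which step sizes $\rho\in(0,2/\|A\|^2)$ it converges without this assumption. We treat the linear case, in which $C_1,C_2$ are closed subspaces of a Hilbert space, $A\neq0$ and $Q=\{b\}$. If the commutator of the two projections has finite rank $2\kappa$, the algorithm converges for all step sizes or for at most $\kappa$ of them. If $A$ has finite rank $r$, it converges for all step sizes or for at most $r-1$. Both bounds are sharp. For each fixed pair of subspaces, and for each fixed operator, we determine all the sets of convergent step sizes that occur as the remaining data vary. In particular, for every $A$ with nonclosed range there are two subspaces such that each $F_\sigma$ set of step sizes occurs for a dense set of vectors $b$. As an application, we show that a theorem of Komisarski and Paszkiewicz on relaxed projections holds for affine subspaces of $\ell^2$.

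2020 *Mathematics Subject Classification.* 47J25, 47H09, 47A52, 65J20.

*Key words and phrases.* Split feasibility problem, inconsistent problem, step size, two subspaces, essential spectrum, relaxed projection.

## 1. Introduction

Let $H$ be a real Hilbert space, and let $P_C$ denote the metric projection onto a nonempty closed convex set $C\subset H$. For $\rho>0$, the mapping $P_C^\rho=(1-\rho)I+\rho P_C$ is called a relaxed projection. The fixed point set of $T:H\to H$ is written $Fix(T)$. We call $T$ averaged if $T=(1-\lambda)I+\lambda T'$ with $\lambda\in(0,1)$ and $T'$ nonexpansive. An $F_\sigma$ set is a countable union of closed sets.

The split feasibility problem of Censor and Elfving [6] asks for a point of one convex set whose image under a bounded linear operator $A:H_1\to H_2$ lies in another. In 2014, Yu, Lin and Chuang [16] studied a version with two closed convex sets $C_1,C_2\subset H_1$ and one closed convex set $Q\subset H_2$:

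$$(\mathbf{GSFP_{CQ}})\quad\text{Find } \bar x\in C_1\cap C_2\text{ with }A\bar x\in Q.$$

**Theorem 1.1** ([16, Theorem 4.5]). *Assume that $(\mathbf{GSFP_{CQ}})$ has a solution and that $0<\rho<2/(\|A\|^2+2)$. Let $\beta_n\in(0,1)$ satisfy $\beta_n\to0$ and $\sum_n\beta_n=\infty$. Then, for any $x_1\in H_1$, the sequence*

$$x_{n+1}=P_{C_1}\big((1-\beta_n\rho)I-\rho A^*(I-P_Q)A\big)P_{C_2}x_n \tag{1.1}$$

*converges strongly to a solution.*

Errors in the data can destroy solvability. If $C_2=H_1$, then (1.1) is a regularized form of Byrne's CQ algorithm [5]. The fixed points of the CQ mapping are the minimizers of $\operatorname{dist}(Ax,Q)$ over $C_1$, so they do not depend on $\rho$; see [5, 10, 15].

For products of three relaxed projections, the parameter does matter. De Pierro [9] and Baillon, Combettes and Cominetti [2, Example 2.4] gave examples in which it decides whether a fixed point exists. In 2014, Komisarski and Paszkiewicz proved the following theorem, which is the closest earlier result to ours.

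**Theorem 1.2** ([12]). *For every $F_\sigma$ set $S\subset(0,1]$ there are nonempty closed convex sets $D_1,D_2,D_3\subset\mathbb R^3$ such that, for $\rho\in(0,1]$, the mapping $P^\rho_{D_3}P^\rho_{D_2}P^\rho_{D_1}$ has a fixed point if and only if $\rho\in S$.*

In Theorem 1.2 the convex sets are built to fit $S$. For affine subspaces, the results known to us treat all values of the parameter alike. Regularity of the subspaces gives fixed points and bounded orbits for every relaxation [3, 4], while a nonregular pair may have no fixed point for any relaxation [3, Example 4.1].

Theorems 1.1 and 1.2 thus leave open what the second constraint in (1.1) does to a linear inverse problem. Let $C_1,C_2$ be closed linear subspaces of $H_1$ with projections $P_1,P_2$, let $b\in H_2$, and consider the possibly inconsistent problem

$$(\mathbf{GSFP_{L}})\quad\text{Find }\bar x\in C_1\cap C_2\text{ with }A\bar x=b.$$

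We normalize $\|A\|=1$ and allow all $\rho\in(0,2)$, which includes the range in Theorem 1.1. The conditions on $\{\beta_n\}$ remain in force. Put

$$T_\rho x=P_1\big(P_2x-\rho A^*(AP_2x-b)\big),$$

$$m(\rho)=\inf\{\|x\|:x\in Fix(T_\rho)\},\qquad E=\{\rho\in(0,2):m(\rho)<\infty\}.$$

By Lemma 2.4 below, the sequence (1.1) with $Q=\{b\}$ converges strongly to a point of norm $m(\rho)$ if $\rho\in E$, and is unbounded otherwise. We call $E$ the *convergence set* and $m$ the *profile* of the problem.

Let $N=P_2P_1P_2$, let $\sigma_e$ denote the essential spectrum, and put

$$\kappa=\tfrac12\operatorname{rank}(P_1P_2-P_2P_1),\qquad r=\operatorname{rank}A.$$

We prove the following classification.

| Fixed data | Condition | Sets $E$ that occur as the other data vary |
|---|---|---|
| $C_1,C_2$ | $1\notin\sigma_e(N)$ | $(0,2)$ only |
| $C_1,C_2$ | $1\in\sigma_e(N)$, $\kappa<\infty$ | $(0,2)$ and all subsets with at most $\kappa$ points |
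| $C_1,C_2$ | $1\in\sigma_e(N)$, $\kappa=\infty$ | all $F_\sigma$ subsets of $(0,2)$ |
| $A$ | $0\notin\sigma_e(A^*A)$ | $(0,2)$ only |
| $A$ | $0\in\sigma_e(A^*A)$, $r<\infty$ | $(0,2)$ and all subsets with at most $r-1$ points |
| $A$ | $0\in\sigma_e(A^*A)$, $r=\infty$ | all $F_\sigma$ subsets of $(0,2)$ |

In the third and sixth cases we prove more. Call $h:(0,2)\to[0,\infty]$ *admissible* if either $h\equiv0$, or $h$ is lower semicontinuous and $\inf_\rho h(\rho)/\rho>0$. Every profile is admissible. Call the triple $(C_1,C_2,A)$ *universal* if it has the following properties:

(U1) for every admissible $h$ and every $\varepsilon>0$, there is $b$ with $\|b\|\le\varepsilon$ and $m=h$;

(U2) for every $F_\sigma$ set $S\subset(0,2)$, the vectors $b$ for which $E=S$ are dense in $H_2$.

In those two cases, the fixed data can be completed to a universal triple. For such a triple, an arbitrarily small change of $b$ alone produces any prescribed $F_\sigma$ convergence set.

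Section 2 contains the lemmas. In Section 3 we first prove the restrictions on $E$ and then show that there are no others. Section 4 gives applications to ill-posed equations, to concrete constraints and to relaxed projections.

## 2. Preliminaries

All spaces are real. A *problem* is a quadruple $(C_1,C_2,A,b)$ as above. In this section we assume only $\|A\|\le1$, and $\rho\in(0,2)$ unless stated otherwise. Write

$$L_\rho=P_1(I-\rho A^*A)P_2,\qquad Z=C_1\cap C_2,\qquad K=Z\cap\ker A.$$

Then $T_\rho x=L_\rho x+\rho P_1A^*b$. This mapping is weakly continuous. It is also averaged, being a composition of averaged mappings [7].

For a bounded self-adjoint operator $G$, Weyl's criterion says that $\lambda\in\sigma_e(G)$ if and only if $(G-\lambda I)x_j\to0$ for some weakly null sequence of unit vectors. Equivalently, $\lambda$ is an eigenvalue of infinite multiplicity or an accumulation point of the spectrum.

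**Lemma 2.1** ([14]). *Let $\{x_n\}$ and $\{y_n\}$ be bounded, with $x_{n+1}=(1-\lambda)x_n+\lambda y_n$ for some $\lambda\in(0,1)$. If $\limsup_n(\|y_{n+1}-y_n\|-\|x_{n+1}-x_n\|)\le0$, then $x_n-y_n\to0$.*

**Lemma 2.2** ([1]). *Let $s_n\ge0$ and $\alpha_n\in[0,1]$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$, where $\sum_n\alpha_n=\infty$ and $\limsup_nt_n\le0$. Then $s_n\to0$.*

**Lemma 2.3.** *If $\|x_j\|=1$ and $\|L_\rho x_j\|\to1$, then $x_j-P_1x_j\to0$, $x_j-P_2x_j\to0$ and $Ax_j\to0$. In particular, $Fix(L_\rho)=K$.*

*Proof.* With $u=P_2x$ and $w=u-\rho A^*Au$, we have
$$\|L_\rho x\|^2\le\|x\|^2-\|x-u\|^2-\rho(2-\rho)\|Au\|^2-\|w-P_1w\|^2.$$
Both assertions follow. □

The proof of part (i) of the next lemma adapts that of [16, Theorem 3.1].

**Lemma 2.4.** (i) *If $\rho\in E$, the sequence (1.1) with $Q=\{b\}$ converges strongly to the fixed point of $T_\rho$ of least norm. If $\rho\notin E$, it is unbounded.*

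(ii) *The profile $m$ is admissible, and $E$ is an $F_\sigma$ set.*

*Proof.* (i) Put $\alpha_n=\rho\beta_n$. Suppose first that $\{x_n\}$ is bounded. Then $x_{n+1}-T_\rho x_n=-\alpha_nP_1P_2x_n\to0$. Write $T_\rho=(1-\lambda)I+\lambda T'$ with $T'$ nonexpansive, and apply Lemma 2.1 to $y_n=T'x_n+(x_{n+1}-T_\rho x_n)/\lambda$. We obtain $x_n-T_\rho x_n\to0$. Hence every weak cluster point of $\{x_n\}$ is a fixed point, and $\rho\in E$.

Conversely, let $p$ be the fixed point of least norm, and put $d_n=x_n-p$. Then
$$d_{n+1}=P_1(W_nP_2d_n-\alpha_nP_2p),\qquad W_n=(1-\alpha_n)I-\rho A^*A. \tag{2.1}$$
For large $n$ we have $\|W_n\|\le1-\alpha_n$, so $\|d_{n+1}\|\le\max\{\|d_n\|,\|p\|\}$. Thus $\{x_n\}$ is bounded, and the weak cluster points of $\{d_n\}$ lie in $K$. Since $p\perp K$, also $P_2p\perp K$. Therefore $\langle P_2p,d_n\rangle\to0$. Taking the inner product of (2.1) with $d_{n+1}\in C_1$ gives, for large $n$,
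$$\|d_{n+1}\|^2\le(1-\alpha_n)\|d_n\|^2-2\alpha_n\langle P_2p,d_{n+1}\rangle.$$
By Lemma 2.2, $d_n\to0$.

(ii) Let $\rho_j\to\rho$ and $p_j\in Fix(T_{\rho_j})$ with $\|p_j\|\le c$. Then $p_j-T_\rho p_j\to0$, so a weak cluster point of $\{p_j\}$ shows that $m(\rho)\le c$. Thus $m$ is lower semicontinuous and $E=\bigcup_k\{m\le k\}$ is $F_\sigma$. If $P_1A^*b=0$, then $m\equiv0$. Otherwise, use the fact that each fixed point $x$ satisfies $\rho\|P_1A^*b\|=\|x-L_\rho x\|\le2\|x\|$. □

Conversely, let $S=\bigcup_{k\geq1}S_k$ with $S_k$ closed and increasing. Then
$$h_S(\rho)=\inf\{k:\rho\in S_k\} \tag{2.2}$$
is admissible, and it is finite exactly on $S$.

**Lemma 2.5.** *Let $\Lambda_\rho$ be an operator on a space $X$ of finite dimension $d$, affine in $\rho$ and invertible for all $\rho\in(0,2)$. Let $\Gamma$ be a linear map of $X$ into a vector space $Y$, and let $g\in X$, $y\in Y$. Then $\rho\Gamma\Lambda_\rho^{-1}g=y$ holds either for all $\rho\in(0,2)$ or for at most $d$ values.*

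*Proof.* The equation is equivalent to $\rho\Gamma\operatorname{adj}(\Lambda_\rho)g-(\det\Lambda_\rho)y=0$. The left side is a polynomial of degree at most $d$ with coefficients in $Y$. □

We next use some standard geometry of two subspaces; compare Halmos [11]. We have $0\le N\le I$ and $\ker(I-N)=Z$. Hence
$$H_1=Z\oplus V\oplus\ker N,\qquad V=\overline{\operatorname{ran}}(N-N^2)\subset C_2.$$
For $J=(I-P_2)P_1P_2$ we have $J^*J=N-N^2$. The commutator of $P_1$ and $P_2$ is the off-diagonal operator $J-J^*$. Thus $\kappa=\operatorname{rank}J=\dim V$.

A closed subspace is *reducing* if it is invariant under $P_1$ and $P_2$. A *cell* $(X,e,a,\tau)$ consists of a reducing subspace $X$, a unit vector $e\in X\cap C_1$, a vector $a\in X\cap C_2$ and a number $\tau\ge0$ such that
$$\langle e,a\rangle=1,\qquad e-P_1P_2e=\tau P_1a,\qquad X\cap Z\subset\mathbb Re. \tag{2.3}$$
Cells are called orthogonal if their subspaces are. Each unit vector $z\in Z$ gives a cell $(\mathbb Rz,z,z,0)$.

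**Lemma 2.6.** (i) *Each nonzero closed $N$-invariant subspace $V'\subset V$ gives a cell with $\tau>0$ and $X=\overline{V'+P_1V'}\perp Z$. Orthogonal subspaces give orthogonal cells.*

(ii) *If $1\in\sigma_e(N)$ and $\kappa=\infty$, there are two infinite sequences of cells, all mutually orthogonal, such that $\tau>0$ in the first, while $\tau\to0$ and $\|a\|\le3$ in the second.*

*Proof.* (i) The assertions about $X$ follow from $P_2P_1v=Nv$ for $v\in V$. Both $N$ and $N-N^2$ are positive and injective on $V$. Choose $y\in V'$ with $\langle Ny,y\rangle=1$, and put
$$e=P_1y,\qquad\tau=\langle(N-N^2)y,y\rangle>0,\qquad a=(y-Ny)/\tau.$$
Then $\|e\|=1$ and $P_2e=Ny$, which gives (2.3).

(ii) Suppose that $\dim Z=\infty$. Take the second sequence from an orthonormal sequence in $Z$. The operator $N|_V$ has infinite spectrum or an infinite-dimensional eigenspace. It therefore has infinitely many mutually orthogonal nonzero invariant subspaces, and these give the first sequence.

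Suppose that $\dim Z<\infty$. Then $0$ is an accumulation point of the spectrum of $I-N$. For infinitely many $\delta=2^{-k}\le1/4$, the spectral subspace of $I-N$ for $(\delta,2\delta]$ is therefore nonzero. It lies in $V$. In the corresponding cell, $\delta\le\tau\le2\delta$ and $\|y\|^2\le2$, so $\|a\|\le2\sqrt2$. Divide these cells into two infinite sequences. □

**Lemma 2.7.** *Let $(X_j,e_j,a_j,\tau_j)$ be finitely many orthogonal cells, and let $M$ be an invertible matrix. On $X=\bigoplus_jX_j$ define $Bx=M(\langle x,a_j\rangle)_j$, and assume $\|B\|\le1$. For every $c$ and every $\rho\in(0,2)$, the mapping $T_\rho$ of the problem $(C_1\cap X,C_2\cap X,B,c)$ has exactly one fixed point. It is $\sum_j\xi_je_j$, where*
$$(\Delta+\rho M^TM)\xi=\rho M^Tc,\qquad\Delta=\operatorname{diag}(\tau_j). \tag{2.4}$$

*Proof.* The matrix in (2.4) is positive definite. For $x=\sum_j\xi_je_j$ we have $BP_2x=Bx=M\xi$, and (2.3) gives
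$$x-T_\rho x=\sum_j\big[\Delta\xi+\rho M^T(M\xi-c)\big]_jP_1a_j.$$
So (2.4) yields a fixed point. The space $X\cap Z=\bigoplus_j(X_j\cap Z)$ lies in the span of the $e_j$, on which $B$ is injective. Uniqueness follows from Lemma 2.3. □

Let $\Phi$ be the set of nonnegative continuous functions with compact support in $(0,2)$. The next lemma is the main construction.

**Lemma 2.8.** *For $\phi\in\Phi$ and $\varepsilon>0$ there is an integer $d\geq1$ with the following property. Let $\delta\in(0,1]$, and let orthogonal cells numbered $1,\dots,d$ with $\tau_j>0$ be given. If a further cell, numbered $0$, is orthogonal to them, has $\|a_0\|\le3$ and has sufficiently small $\tau_0$, then $M$ and $c$ in Lemma 2.7 can be chosen so that $\|B\|\le\delta$, $\|c\|\le\delta$, and the profile is continuous and satisfies*
$$|m(\rho)/\rho-\phi(\rho)|\le\varepsilon\qquad(0<\rho<2).$$

*Proof.* Take a polynomial $p$ with $|p-\phi|<\varepsilon/4$ on $[0,2]$, and let $d>\deg p$. Sums and products below run over $1\le j\le d$. Choose distinct $t_j>0$ so small that $\lambda_j=\sqrt{t_j\tau_j}$ satisfies $\lambda_j\|a_j\|\le\delta/2$, and
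$$g(\rho)=\frac{p(\rho)}{\prod_j(1+\rho t_j)}$$
satisfies $|g-\phi|<\varepsilon/4$ on $[0,2]$. Next choose $\nu>0$ so small that $\nu\sqrt d\le\varepsilon/4$ and
$$c=(0,\ \nu\tau_1/\lambda_1,\ \dots,\ \nu\tau_d/\lambda_d)$$
has norm at most $\delta$. By partial fractions, $g(\rho)=\sum_j\nu\mu_j/(1+\rho t_j)$ for some real $\mu_j$. Finally choose $\gamma>0$ with $\gamma(3+\|\sum_j\mu_ja_j\|)\le\delta/2$, and define
$$(M\xi)_0=\gamma\Big(\xi_0-\sum_j\mu_j\xi_j\Big),\qquad(M\xi)_j=\lambda_j\xi_j.$$
Then $M$ is invertible and $\|B\|\le\delta$. None of these choices depends on cell $0$.

With $\xi=\rho\eta$, the system (2.4) is equivalent to
$$\tau_0\eta_0+\rho\gamma^2\Big(\eta_0-\sum_j\mu_j\eta_j\Big)=0,\qquad\tau_j(1+\rho t_j)\eta_j+\mu_j\tau_0\eta_0=\nu\tau_j.$$
Put $k(\rho)=\sum_j\mu_j^2/(\tau_j(1+\rho t_j))$. The solution is
$$\eta_j=\frac{\nu-\mu_j\tau_0\eta_0/\tau_j}{1+\rho t_j},\qquad\eta_0=\theta(\rho)g(\rho),\qquad\theta(\rho)=\frac{\rho\gamma^2}{\rho\gamma^2(1+\tau_0k(\rho))+\tau_0}.$$
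Here $0<\theta\le1$, and $\theta\to1$ uniformly on the support of $\phi$ as $\tau_0\to0$. For small $\tau_0$ we therefore have, on all of $(0,2)$,
$$|\eta_0-\phi|\le|g-\phi|+(1-\theta)\phi\le\varepsilon/2,\qquad\|(\eta_1,\dots,\eta_d)\|\le\varepsilon/2.$$
Since $m(\rho)/\rho=\|\eta\|$, the lemma follows. □

Fix a sequence $\{\phi_i\}\subset\Phi$ such that every member of $\Phi$ is the uniform limit of a subsequence.

**Lemma 2.9.** *Let $X^i\subset H_1$ be mutually orthogonal reducing subspaces, and let $Y^i\subset H_2$ be mutually orthogonal closed subspaces with $AX^i\subset Y^i$. Suppose that $AP_1$ and $AP_2$ vanish on $(\bigoplus_iX^i)^\perp$. Assume that:*

(i) *the problem restricted to $X^i$ has convergence set $(0,2)$ for every right-hand side in $Y^i$;*

(ii) *there are right-hand sides $c_i\in Y^i$ with $c_i\to0$ whose profiles $m_i$ are continuous and satisfy $\sup_\rho|m_i(\rho)/\rho-\phi_i(\rho)|\to0$.*

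*Then $(C_1,C_2,A)$ is universal.*

*Proof.* We have $T_\rho x=P_1P_2x-\rho(AP_1)^*(AP_2x-b)$. This mapping acts separately on each $X^i$, with right-hand side $P_{Y^i}b$, and it is linear on the orthogonal complement of their sum. Hence $m^2$ is the sum of the squared profiles of the restricted problems.

For $h\equiv0$, take $b=0$. Let $h\not\equiv0$ be admissible, and put $G(\rho)=(h(\rho)/\rho)^2$ and $\gamma=\min\{1,\inf G\}>0$. By lower semicontinuity, there are finite continuous functions $g_k\ge0$ increasing to $G-\gamma$. Put $G_k=g_k+\gamma(1-2^{-k})$. Then
$$G_k\uparrow G,\qquad G_{k+1}\ge G_k+\gamma2^{-k-1}.$$
Choose $\chi_k\in\Phi$ with $\chi_k\le1$ and $\chi_k=1$ on $[1/k,2-1/k]$. Write $\psi_i(\rho)=(m_i(\rho)/\rho)^2$.

Start with $s_0=0$, and suppose that a continuous function $s_{k-1}\le G_k$ has been defined. By (ii), there is an index $i_k$, larger than those already chosen, such that $\|c_{i_k}\|\le2^{-k}\varepsilon$ and
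$$|\psi_{i_k}-\chi_k(G_k-s_{k-1})|\le\gamma2^{-k-1}\quad\text{on }(0,2).$$
Put $s_k=s_{k-1}+\psi_{i_k}$. Then $s_k\le G_{k+1}$ everywhere, and $s_k\ge G_k-\gamma2^{-k-1}$ on $[1/k,2-1/k]$. Hence $\sum_k\psi_{i_k}=G$. The vector $b=\sum_kc_{i_k}$ has norm at most $\varepsilon$ and profile $h$, which proves (U1).

The vectors $b'$ with $P_{Y^i}b'=0$ for all large $i$ are dense in $H_2$, and by (i) their profiles $m'$ are finite. Given such a $b'$, carry out the construction for the function $h_S$ of (2.2), using only indices $i$ with $P_{Y^i}b'=0$. The squared profile of $b'+b$ is $m'^2+h_S^2$, so its convergence set is $S$. This proves (U2). □

The last lemma transfers a problem to a given operator.

**Lemma 2.10.** *Let $0\in\sigma_e(A^*A)$, and let $k$ be a positive integer with $k\le\operatorname{rank}A$. There is $\delta\in(0,1]$ with the following property. Let $(D_1,D_2,B,c)$ be a problem on a separable Hilbert space $X$ with $\operatorname{rank}B=k$ and $\|B\|\le\delta$. Suppose that $B$ is injective or that $A$ has finite rank. Then there are a linear isometry $U:X\to H_1$ and $b\in AUX$ with $\|b\|\le\|c\|$ such that $(UD_1,UD_2,A,b)$ has the same profile as $(D_1,D_2,B,c)$.*

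*Proof.* Choose orthonormal $f_1,\dots,f_k$ whose images under $A$ are nonzero and orthogonal. If $A$ has finite rank, take eigenvectors of $A^*A$. Otherwise choose each $f_j$ orthogonal to the earlier $f_i$ and $A^*Af_i$. Put $\delta=\min_j\|Af_j\|$.

Let $s_1,\dots,s_k\in(0,\delta]$ be the nonzero singular values of $B$. By Weyl's criterion, $A$ is not bounded below on any closed subspace of finite codimension. We can thus extend the list by unit vectors $g_1,\dots,g_k$ with $\|Ag_j\|<s_j$, each orthogonal to all earlier vectors and to their images under $A^*A$. By continuity, there is a unit vector $w_j\in\operatorname{span}\{f_j,g_j\}$ with $\|Aw_j\|=s_j$. The $w_j$ are orthonormal and the $Aw_j$ are orthogonal.

Let $U$ send the right singular vectors of $B$ to the $w_j$. If $\ker B\neq\{0\}$, let $U$ map it isometrically into $\ker A\cap\{w_1,\dots,w_k\}^\perp$, which is then infinite-dimensional. We obtain $U^*A^*AU=B^*B$. Choose $x_0$ such that $Bx_0$ is the projection of $c$ onto $\operatorname{ran}B$, and put $b=AUx_0$. Then $\|b\|\le\|c\|$ and $U^*A^*b=B^*c$. If $T'_\rho$ is the mapping of the given problem, the mapping of the new problem is $UT'_\rho U^*$. □

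## 3. Main results

From now on $\|A\|=1$. We begin with the restrictions on the convergence set.

**Theorem 3.1.** *Let $C_1,C_2$ be closed subspaces of $H_1$, and let $b\in H_2$.*

(i) *If $1\notin\sigma_e(N)$ or $0\notin\sigma_e(A^*A)$, then $E=(0,2)$, and the limit of (1.1) is a real analytic function of $\rho$.*

(ii) *If $\kappa<\infty$, then $E=(0,2)$ or $E$ has at most $\kappa$ points.*

(iii) *If $r<\infty$, then $E=(0,2)$ or $E$ has at most $r-1$ points.*

*Proof.* (i) The space $K^\perp$ is invariant under $L_\rho$ and contains $P_1A^*b$. Suppose that $L_\rho$ has norm $1$ on it. Lemma 2.3 then gives unit vectors $x_j\in K^\perp$ with $x_j-Nx_j\to0$ and $Ax_j\to0$. Their weak cluster points lie in $K\cap K^\perp$, so the sequence is weakly null. Hence $1\in\sigma_e(N)$ and $0\in\sigma_e(A^*A)$, a contradiction. So $I-L_\rho$ is invertible on $K^\perp$. The limit is $\rho((I-L_\rho)|_{K^\perp})^{-1}P_1A^*b$, which is analytic in $\rho$.

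(ii) Setting $u=P_2x$, we see that $\rho\in E$ if and only if
$$u=P_2P_1\big(u-\rho A^*(Au-b)\big) \tag{3.1}$$
has a solution. The range of $P_2P_1$ lies in $(\ker N)^\perp=Z\oplus V$. For $u=z+v$ in this sum, the two components of (3.1) are
$$Au-b\perp AZ,\qquad v=P_VP_1\big(v-\rho A^*(Au-b)\big).$$
Let $\Pi$ be the projection of $H_2$ onto $(AZ)^\perp$. The first condition is equivalent to $Az=(I-\Pi)(b-Av)$, and it implies $Au-b=\Pi(Av-b)$. The second then becomes $\Lambda_\rho v=\rho g$, where
$$\Lambda_\rho=\big(I-P_VP_1(I-\rho A^*\Pi A)\big)\big|_V,\qquad g=P_VP_1A^*\Pi b.$$
Since $V$ is finite-dimensional, $\|P_VP_1\|^2=\|N|_V\|<1$. Also $\|I-\rho A^*\Pi A\|\le1$, so $\Lambda_\rho$ is invertible. Consequently,
$$\rho\in E\iff(I-\Pi)\big(b-\rho A\Lambda_\rho^{-1}g\big)\in AZ.$$
Apply Lemma 2.5 with $X=V$ and with $Y$ the algebraic quotient $H_2/AZ$.

(iii) Replacing $b$ by its projection onto $\operatorname{ran}A$, we may assume that $\dim H_2=r$. Put
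$$W=\{w\in H_2:P_1A^*w\in\operatorname{ran}(I-P_1P_2)\}.$$
Since $\ker(I-P_1P_2)=Z$, there is a unique linear map $G:W\to Z^\perp$ with $(I-P_1P_2)Gw=P_1A^*w$. The range of $I-P_1P_2$ is orthogonal to $Z$, so $W\perp AZ$. Write $H_2=W\oplus AZ\oplus Y$, an orthogonal sum.

A point $x$ is fixed by $T_\rho$ exactly when $w=b-AP_2x$ belongs to $W$ and $x\in\rho Gw+Z$. Thus $\rho\in E$ if and only if $b-w-\rho AP_2Gw\in AZ$ for some $w\in W$. This means that
$$\Lambda_\rho w:=w+\rho P_WAP_2Gw=P_Wb,\qquad\rho P_YAP_2Gw=P_Yb. \tag{3.2}$$
If $\Lambda_\rho w=0$, then $x=\rho Gw$ satisfies $x=P_1(I-\rho A^*P_WA)P_2x$. Lemma 2.3, applied to $P_WA$, gives $x\in Z$. Hence $x=0$ and $w=0$. So $\Lambda_\rho$ is invertible on $W$.

If $Y=\{0\}$, then (3.2) is solvable for all $\rho$. Otherwise $\dim W\le r-1$, and Lemma 2.5 applies. □

We next fix the subspaces and show that Lemma 2.4(ii) and Theorem 3.1 give the only restrictions on $E$. The set $(0,2)$ always occurs, for $b=0$.

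**Theorem 3.2.** *Let $C_1,C_2$ be closed subspaces of $H_1$ with $1\in\sigma_e(N)$.*

(i) *If $\kappa<\infty$ and $S\subset(0,2)$ has at most $\kappa$ points, there are a compact operator $A:H_1\to\ell^2$ of norm $1$ and $b\in\ell^2$ such that $E=S$.*

(ii) *If $\kappa=\infty$, there is a compact operator $A:H_1\to\ell^2$ of norm $1$ such that $(C_1,C_2,A)$ is universal.*

*Proof.* (i) Let $l=|S|$. By Lemma 2.6(i), orthogonal eigenvectors of $N|_V$ give orthogonal cells numbered $1,\dots,l$, all orthogonal to $Z$, with $\tau_j>0$. Take distinct $t_j>0$ and put $\lambda_j=\sqrt{t_j\tau_j}$. By partial fractions, there are $\mu_0,\dots,\mu_l$ such that
$$q(\rho):=\mu_0+\sum_{j=1}^l\frac{\mu_j\rho}{1+\rho t_j}=\frac{\prod_{s\in S}(\rho-s)}{\prod_{j=1}^l(1+\rho t_j)}. \tag{3.3}$$
Put $a=\sum_{j=1}^l\mu_ja_j$, and consider the equations
$$\lambda_j\langle x,a_j\rangle=\tau_j/\lambda_j\qquad(1\le j\le l). \tag{3.4}$$
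For small $t_j$, Lemma 2.7 shows that the problem given by (3.4) on $X_1\oplus\dots\oplus X_l$ has the unique fixed point
$$x(\rho)=\sum_{j=1}^l\frac{\rho}{1+\rho t_j}\,e_j,\qquad\text{and}\qquad\mu_0+\langle x(\rho),a\rangle=q(\rho). \tag{3.5}$$

The spectrum of $N$ is finite, so $\dim Z=\infty$. Take orthonormal $z_0,z_1,\ldots\in Z$. Let $Ax=b$ consist of (3.4) together with
$$\langle x,z_0\rangle=0,\qquad\gamma2^{-i}\langle x,z_i-a\rangle=\gamma2^{-i}\mu_0\quad(i\ge1). \tag{3.6}$$
Then $A$ is compact and $AP_2=A$. Since $z_0$ is orthogonal to the other rows, $\|A\|=1$ when $\gamma>0$ and the $t_j$ are small.

Let $x=T_\rho x$. Taking inner products with the $z_i$ gives $\langle Ax-b,Az_i\rangle=0$, so $x$ satisfies all of (3.6). Hence $x$ is also a fixed point for the equations (3.4) alone, and its component in $X_1\oplus\dots\oplus X_l$ is $x(\rho)$. By (3.5) and (3.6), $\langle x,z_i\rangle=q(\rho)$ for all $i\ge1$. This forces $q(\rho)=0$. Conversely, if $q(\rho)=0$, then $x(\rho)$ satisfies (3.6) and is fixed by $T_\rho$. Thus $E=S$.

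(ii) We group cells from Lemma 2.6(ii) into finite blocks $X^i$ with operators $B_i$. The first block is a single cell, with $B_1x=\langle x,a\rangle/\|a\|$ and $c_1=0$. For $i\ge2$, apply Lemma 2.8 with $\phi=\phi_i$ and $\varepsilon=\delta=1/i$. Use $d$ unused cells from the first sequence and one unused cell with sufficiently small $\tau$ from the second. This gives $X^i$, $B_i$ and $c_i$.

Let $A=\bigoplus_iB_i$ on $\bigoplus_iX^i$, and let $A=0$ on the orthogonal complement. The target space is an orthogonal sum of finite-dimensional spaces, which we identify with $\ell^2$. Then $A$ is compact and $\|A\|=1$. Lemmas 2.7 and 2.8 give the hypotheses of Lemma 2.9. □

We now fix the operator instead.

**Theorem 3.3.** *Let $A:H_1\to H_2$ have norm $1$, with $0\in\sigma_e(A^*A)$.*

(i) *If $r<\infty$ and $S\subset(0,2)$ has at most $r-1$ points, there are closed subspaces $C_1,C_2$ and $b\in H_2$ such that $E=S$.*

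(ii) *If $r=\infty$, there are closed subspaces $C_1,C_2$ such that $(C_1,C_2,A)$ is universal.*

*Proof.* We first define a model pair of subspaces. In the $j$th summand of $\ell^2=\bigoplus_{j\ge1}\mathbb R^2$, take unit vectors $e_j,f_j$ at the acute angle $\theta_j$ with $\sin^2\theta_j=2^{-j}$. The model subspaces are the closed spans of $\{e_j\}$ and of $\{f_j\}$. Each plane is a cell, with
$$a_j=f_j/\cos\theta_j,\qquad\tau_j=2^{-j},\qquad P_1a_j=e_j,\qquad\|a_j\|\le\sqrt2.$$

(i) Let $l=|S|$. Use the first $l$ planes to define $q$, $a$ and $x(\rho)$ as in (3.3)–(3.5), and put $a'=\sum_{j>l}2^{-j}a_j$. Let $Bx=c$ consist of (3.4) and the single equation
$$\gamma\langle x,a'-a\rangle=\gamma\mu_0.$$
Then $B$ has rank $l+1\le r$. Choosing first the $t_j$ and then $\gamma>0$ small makes $\|B\|$ as small as we wish.

Let $x=\sum_j\xi_je_j$ be a fixed point for this problem, and put $\omega=\langle x,a'-a\rangle-\mu_0$. For $j>l$, the fixed point equation in the $j$th plane is
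$$2^{-j}\xi_j+\rho\gamma^2\omega2^{-j}=0.$$
Since $\xi_j\to0$, we get $\omega=0$ and $\xi_j=0$ for all $j>l$. Hence $x=x(\rho)$ and $q(\rho)=-\omega=0$. Conversely, $x(\rho)$ is a fixed point whenever $q(\rho)=0$. The convergence set is therefore $S$, and Lemma 2.10 transfers the problem to $A$.

(ii) We construct finite-dimensional subspaces $X^i\subset H_1$ by induction. Let $H'$ be the orthogonal complement of all $X^k$ and $A^*AX^k$ with $k<i$. It has finite codimension, so $A'=A|_{H'}$ has infinite rank and $0\in\sigma_e(A'^*A')$.

Take $d$ from Lemma 2.8 for $\phi_i$ and $\varepsilon=1/i$. Take $\delta\le1/i$ as in Lemma 2.10 for $A'$ and rank $2d+2$. Lemma 2.8, applied to $d+1$ planes of the model pair, gives a problem on $\mathbb R^{2d+2}$ with
$$\|B\|,\|c\|\le\delta/2,\qquad|m(\rho)/\rho-\phi_i(\rho)|\le1/i.$$

To apply Lemma 2.10 we make $B$ injective. The two subspaces of this problem intersect trivially. Hence $I-L_\rho$ is invertible for $\rho=0$, and also for $0<\rho\le2$ by Lemma 2.3 applied to $2B$ and $\rho/4$. The inverses are uniformly bounded on $[0,2]$, and
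$$m(\rho)/\rho=\|(I-L_\rho)^{-1}P_1B^*c\|.$$
Replace $Bx$ by $(Bx,tx)$ and $c$ by $(c,0)$, where $t>0$. This leaves $B^*c$ unchanged and changes $L_\rho$ by at most $2t^2$ in norm. For small $t$, the new operator is injective with norm at most $\delta$, and $I-L_\rho$ remains invertible. The new profile $m_i$ is continuous and satisfies $|m_i(\rho)/\rho-\phi_i(\rho)|\le2/i$.

By Lemma 2.10, we can transfer this problem to a subspace $X^i\subset H'$, with a right-hand side $c_i\in Y^i:=AX^i$ of norm at most $1/i$. The choice of $H'$ makes the $X^i$ mutually orthogonal, and likewise the $Y^i$. Let $C_1$ and $C_2$ be the closed sums of the transferred subspaces. Both projections vanish on $(\bigoplus_iX^i)^\perp$, so Lemma 2.9 applies. □

**Remark 3.4.** Lemma 2.4 and Theorems 3.1–3.3 prove the table in Section 1. In that classification, either the subspaces or the operator may be chosen freely. We do not classify the convergence sets of an arbitrary fixed triple $(C_1,C_2,A)$.

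## 4. Application

We first consider ill-posed equations. The next theorem applies, after normalization, to every compact operator of infinite rank.

**Theorem 4.1.** *Let $A$ have norm $1$ and nonclosed range. There are closed subspaces $C_1,C_2$ for which algorithm (1.1), with $Q=\{b\}$ and $\rho\in(0,2)$, has the following properties.*

(i) *For a dense set of $b\in H_2$, it converges strongly for rational $\rho$ and is unbounded for irrational $\rho$.*

(ii) *For some $b$ of arbitrarily small norm, it converges strongly for every $\rho$, and its limit is discontinuous at every rational $\rho$.*

*No choice of subspaces and of $b$ makes it converge exactly for the irrational $\rho$.*

*Proof.* The number $0$ is an accumulation point of the spectrum of $A^*A$, so Theorem 3.3(ii) applies. Part (i) follows from (U2). For (ii), apply (U1) to the admissible function that equals $2-1/k$ at each reduced fraction with denominator $k$ and equals $2$ elsewhere. Finally, the irrational numbers in $(0,2)$ do not form an $F_\sigma$ set, by Baire's theorem. □

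Next we consider two common kinds of constraints.

**Theorem 4.2.** (i) *Suppose that $C_1$ or $C_2$ has finite codimension $k$ and that $\|A\|=1$. If (1.1), with $Q=\{b\}$, converges for $k+1$ step sizes in $(0,2)$, then it converges for all of them.*

(ii) *Let $C_1,C_2$ be closed hyperplanes through $0$ in an infinite-dimensional space, with normals that are neither parallel nor orthogonal. For every $\rho_0\in(0,2)$ there are a compact $A$ of norm $1$ and a vector $b$ with $E=\{\rho_0\}$.*

(iii) *In $L^2(\mathbb R)$, let $C_1$ consist of the functions supported in $[0,\infty)$, and let $C_2$ consist of those whose Fourier transform is supported in $[-1,1]$. Then $(C_1,C_2,A)$ is universal for some compact $A$ of norm $1$.*

*Proof.* (i) Since $(I-P_2)P_1P_2=-(I-P_2)(I-P_1)P_2$, we have $\kappa\le k$. Apply Theorem 3.1(ii).

(ii) The projections do not commute, so $\kappa=1$. Also $\dim Z=\infty$. Apply Theorem 3.2(i).

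(iii) Translating a unit vector of $C_2$ toward $+\infty$ shows that $1\in\sigma_e(N)$. Members of $C_2$ are restrictions of entire functions, so $Z=\{0\}$. Hence $N$ has infinite spectrum and $\kappa=\infty$. Apply Theorem 3.2(ii). □

Finally, we return to the mapping of Theorem 1.2. We combine the rational approximation used in Lemma 2.8 with the device of lifting a cycle to one more dimension, which was used for convex sets in [8, 12].

**Theorem 4.3.** *For every $F_\sigma$ set $S\subset(0,1]$ there are closed affine subspaces $D_1,D_2,D_3$ of $\ell^2$ such that, for $\rho\in(0,1]$, the mapping $P^\rho_{D_3}P^\rho_{D_2}P^\rho_{D_1}$ has a fixed point if and only if $\rho\in S$.*

*Proof.* In the plane, take the three sets $\{(0,1)\}$, $\mathbb R(\cos\theta,\sin\theta)$ and $\mathbb R(1,0)$, where $0<\theta<\pi/2$. Put $s=1-\rho$. The composition is $x\mapsto G(sx+\rho(0,1))$, where the matrix $G$ satisfies
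$$\|G\|\le1,\qquad\det G=s^2,\qquad\operatorname{tr}G=2s+\rho^2\cos^2\theta,\qquad G_{12}=\rho\sin\theta\cos\theta.$$
Its unique fixed point has norm at most $1$ and first coordinate
$$\frac{\rho G_{12}}{\det(I-sG)}=\frac{\sin\theta\cos\theta}{(2-\rho)^2(1-\omega\cos^2\theta)},\qquad\omega=\frac{1-\rho}{(2-\rho)^2}. \tag{4.1}$$
For $d$ distinct angles, the linear combinations of (4.1) are the functions
$$\frac{p(\omega)}{(2-\rho)^2\prod_j(1-\omega\cos^2\theta_j)},\qquad\deg p<d.$$
The function $\omega$ is strictly decreasing on $[0,1]$, and the numbers $\cos\theta_j$ may be arbitrarily small. By the Weierstrass theorem, these combinations are dense in $C[0,1]$ as $d$ and the angles vary.

Let $\phi\in C[0,1]$ and $\varepsilon>0$. Taking a product of planar examples and scaling it, we obtain sets $D_1',D_2',D_3'\subset\mathbb R^{2d}$ and a linear functional $f$ with the following properties. The set $D_1'$ is a point of norm at most $\varepsilon$, the sets $D_2',D_3'$ are linear subspaces, and the fixed point $x(\rho)$ satisfies
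$$\|x(\rho)\|\le\varepsilon,\qquad|t(\rho)-\phi(\rho)|\le\varepsilon,\qquad\text{where }t(\rho)=f(P_{D_3'}x(\rho)).$$
In $\mathbb R^{2d}\times\mathbb R$, consider the three sets
$$D_1'\times\mathbb R,\qquad D_2'\times\mathbb R,\qquad\{(v,f(v)):v\in D_3'\}.$$
The first two relaxed projections send $(x(\rho),t(\rho))$ to a point $(y,t(\rho))$ with $P_{D_3'}y=P_{D_3'}x(\rho)$. The projection of this point onto $D_3'\times\mathbb R$ lies in the third set, so it is also the projection onto that set. Hence $(x(\rho),t(\rho))$ is a fixed point.

This fixed point is unique. Indeed, a linear relaxed projection strictly decreases the norm of every vector outside its subspace. The difference of two fixed points therefore lies in all three direction spaces, whose intersection is $\{0\}$.

Now define $h_S$ on $[0,1]$ by (2.2). It is an increasing limit of nonnegative continuous functions, so $h_S=\sum_ig_i^2$ with $g_i\in C[0,1]$. Carry out the construction with $\phi=g_i$ and $\varepsilon=2^{-i}$, and take the orthogonal sum over $i$. The three resulting sets are nonempty closed affine subspaces. A fixed point exists exactly when $\sum_it_i(\rho)^2<\infty$, which is equivalent to $h_S(\rho)<\infty$. □

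**Remark 4.4.** (i) Theorem 1.1 assumes that a solution exists. Theorem 4.1 shows that its conclusion can fail for all irrational step sizes, with data arbitrarily close to consistent data. (ii) In Theorem 1.2 the convex sets depend on $S$. In Theorems 3.2(ii) and 3.3(ii), one linear triple serves for every $S$, and the norm of the limit can also be prescribed exactly. (iii) Theorem 3.1(i) is a regularity result of the kind found in [3, 4]. Parts (ii) and (iii) of that theorem need no regularity, and we know of no earlier counterpart to their sharp finite bounds. (iv) A classical linear precedent for arbitrary $F_\sigma$ sets is the description of point spectra of operators on a separable Hilbert space [13]. That result is not used here.
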